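\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Rad}{\hat{\mathfrak{R}}_S}
\newcommand{\Rn}{\mathfrak{R}_n}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tF}{\tilde{\mathcal{F}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
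\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bD}{\mathbf{\Delta}}
\newcommand{\bO}{\mathbf{\Omega}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\T}{^{\intercal}}
\newcommand{\sdp}{\mathrm{sdp}}

\title{On the Limits of Adversarial Rademacher Bounds\\ for Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maurya, Barik and Honorio solve the inner problem of adversarial training for several models. For linear models and matrix completion, they conclude that the adversary adds little to the Rademacher complexity. We determine how far this conclusion extends to their Gaussian graphical model, with $p$ variables, $n$ samples, a precision matrix of bounded entrywise $\ell_1$ norm, and an $\ell_q$ attack of fixed radius. Firstly, up to logarithmic factors, the adversarial Rademacher complexity is $n^{-1/2}$ for $q\le2$ and
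$\min\{p^{1/2-1/q}n^{-1/2},\,n^{-2/(q+2)}\}$ for $q>2$. The Euclidean norm is therefore the last one for which the conclusion holds. Secondly, for $q=\infty$ the obstruction appears on standard Gaussian data. Uniform convergence to a small constant accuracy takes $p/\mathrm{polylog}(p)$ samples, against $\mathcal O(\log p)$ without the adversary. Thirdly, up to a factor $p^{o(1)}$, the same worst-case rate holds for their semidefinite program, and the lower bound holds for every tighter relaxation. Our lower bounds turn the adversary into a prover: the worst-case perturbation is a proof about the sample, and the precision matrix verifies it.
\end{abstract}

\section{Introduction}

Adversarial training replaces the loss at each sample by its maximum over a small ball. A basic statistical question is whether this maximum makes the training loss a less reliable estimate of the test loss. For linear classifiers it does not, provided that the weights are bounded in the dual of the attack norm. The Rademacher complexity then grows by only $\mathcal O(1/\sqrt n)$, with no dependence on the dimension \citep{yin,awasthi}. \citet{maurya} state bounds of this additive form for general norms, for regression, and for matrix completion. All of them come from closed-form solutions of the inner maximization.

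The same work introduces adversarial training for Gaussian graphical models. It handles Euclidean attacks by a one-dimensional program and $\ell_\infty$ attacks by a semidefinite program (SDP), but gives no Rademacher bound for this model. There is good reason to expect one. The clean loss is linear in the precision matrix, and the graphical lasso controls the entrywise $\ell_1$ norm of that matrix. Hence the clean complexity is $\mathcal O(\sqrt{\log p/n})$ on all data with bounded entries, and an $\ell_\infty$ attack keeps the entries bounded. We show that this expectation is correct for $\ell_q$ attacks with $q\le 2$ and false for every $q>2$. Table~\ref{tab:results} gives the rates.

\begin{table}[t]
\centering
\caption{Worst-case Rademacher complexity of the graphical model loss on data in $[-1,1]^p$. Upper and lower bounds match up to powers of $\log(np)$, with an additional factor $p^{o(1)}$ in the last row.}
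\label{tab:results}
{\small
\begin{tabular}{lllll}
\toprule
Norm constraint & Inner problem & Rate & Upper bound & Lower bound\\
\midrule
$\ell_q$, $1\le q\le2$ & Exact & $n^{-1/2}$ & Theorem \ref{thm:warm} & Theorem \ref{thm:rate}\\
$\ell_q$, $2<q<\infty$ & Exact & $\min\{p^{1/2-1/q}n^{-1/2},\,n^{-2/(q+2)}\}$ & Theorems \ref{thm:warm}, \ref{thm:free} & Theorem \ref{thm:rate}\\
$\ell_\infty$ & Exact & $\min\{\sqrt{p/n},\,1\}$ & Theorem \ref{thm:warm} & Theorems \ref{thm:gauss}, \ref{thm:rate}\\
$\ell_\infty$ & SDP & $\min\{\sqrt{p/n},\,1\}$ & Theorem \ref{thm:warm} & Theorem \ref{thm:sdp}\\
\bottomrule
\end{tabular}}
\end{table}

We know of no earlier lower bound for this model. The dimension factors in the lower bounds of \citet{yin} and \citet{awasthi} come from a mismatch between norms, which lets the attack change the prediction by an amount that grows with the dimension. Here the adversarial loss stays bounded by a constant. \citet{mustafa} obtain general upper bounds by covering the perturbation set, at the cost of the square root of the dimension, and \citet{xiao} use sparsification to reduce such factors for neural networks. For our class with $q=\infty$ the square root is necessary. \citet{xie} studies adversarial precision matrix estimation with a vanishing radius, and proves high-dimensional guarantees for a surrogate of the $\ell_\infty$ loss. Finally, uniform convergence is known to fail in high dimension for specially constructed convex losses \citep{sco,feldman}. In our setting the loss is given, and only the precision matrix and the data can be chosen.

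\paragraph{Our Contributions.}
\begin{itemize}
\item \textbf{The rate for every $\ell_q$ attack:} We prove upper and lower bounds that match up to logarithmic factors for all $n$ and $p$. The lower bounds hold for the uniform generalization gap itself, so no other complexity measure can improve them.
\item \textbf{An exponential separation on Gaussian data:} Under an $\ell_\infty$ attack of any fixed radius, a constant generalization gap persists up to $p/\mathrm{polylog}(p)$ samples from $\mathcal N(\mathbf 0,\mathbf I)$.
\item \textbf{A lower bound for relaxations:} The effect is not caused by the computational hardness of the inner problem. It persists for the SDP of \citet{maurya} and for every loss between the SDP value and the exact value.
\end{itemize}

\section{Preliminaries}

The negative log-likelihood of a precision matrix $\bO$ at a sample $\bx\in\R^p$ is, up to constants, $-\log\det\bO+\bx\T\bO\bx$. The first term does not depend on $\bx$ and cancels between training and test loss. We therefore consider
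\begin{align}
l_{\bO}(\bx)=\max_{\norm{\bD}_q\le\epsilon}(\bx+\bD)\T\bO(\bx+\bD),\qquad
\bO\in\cW=\{\bO\succeq0:\norm{\bO}_1\le1\},
\end{align}
where $\norm{\bO}_1=\sum_{ij}|\bO_{ij}|$. A bound $\norm{\bO}_1\le C$ multiplies all our results by $C$. Requiring $\bO\succ0$ changes nothing, because such matrices are dense in $\cW$.

For $q=\infty$, taking a Schur complement in the SDP of \citet[Theorem 5]{maurya} gives the loss
\begin{align}
l^{\sdp}_{\bO}(\bx)=\bx\T\bO\bx+\max\big\{2\,\mathbf m\T\bO\bx+\ip{\bO}{\bZ}\;:\;\bZ\succeq\mathbf m\mathbf m\T,\ |\bZ_{ij}|\le\epsilon^2\big\}.\label{eq:sdp}
\end{align}
We have $l_{\bO}\le l^{\sdp}_{\bO}$, and the inequality can be strict. For $p=3$, $\bx=\mathbf 0$ and $\bO\propto3\mathbf I-\mathbf 1\mathbf 1\T$, the ratio is $9/8$. We thus treat the two losses separately. Let $\cF$, $\tF_q$ and $\tF_{\sdp}$ be the classes of functions $\bx\T\bO\bx$, $l_{\bO}$ and $l^{\sdp}_{\bO}$ with $\bO\in\cW$. On $[-1,1]^p$ they all take values in $[0,(1+\epsilon)^2]$.

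\paragraph{Notation:} The exponent $q\in[1,\infty]$ and the radius $\epsilon>0$ are fixed. The letters $c,K$ denote positive constants that depend only on $q$ and $\epsilon$ and may change from line to line. We put $L=\log(3np)$ and $[n]=\{1,\dots,n\}$. For $\bv\in\R^r$ we write $\rms{\bv}=\norm{\bv}_2/\sqrt r$. The relative Hamming distance is $\dist$, and $\odot$ is the entrywise product. For a distribution $P$, we write $Ph$ for the mean of $h$ and $P_nh$ for its average over $n$ independent samples.

\begin{definition}
For a sample $S=(\bx^{(1)},\dots,\bx^{(n)})$ and independent uniform signs $\sigma_i$, let
\[
\Rad(\cH)=\frac1n\E_\sigma\sup_{h\in\cH}\sum_{i=1}^n\sigma_ih(\bx^{(i)}),\qquad
\Rn(\cH)=\sup_S\Rad(\cH),\qquad
\Gap_n(\cH)=\sup_P\E\sup_{h\in\cH}(Ph-P_nh),
\]
where $S$ and $P$ range over samples and distributions on $[-1,1]^p$.
\end{definition}

Symmetrization gives $\Gap_n\le2\Rn$. We prove upper bounds for $\Rn$ and lower bounds for $\Gap_n$. The lower bounds use the following notion.

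\begin{definition}
A class $\cH$ shatters $\bx^{(1)},\dots,\bx^{(N)}$ with margin $\mu$ if for every $U\subseteq[N]$ some $h\in\cH$ satisfies $h(\bx^{(i)})\ge h(\bx^{(j)})+\mu$ for all $i\in U$ and $j\notin U$.
\end{definition}

We use standard tools from empirical process theory \citep{ledoux,vershynin}. These include Dudley's bound in the truncated form of \citet{srebro},
\[
\Rad(\cH)\le4a+\frac{12}{\sqrt n}\int_a^\infty\sqrt{\log N(\delta)}\,d\delta\qquad(a>0),
\]
where $N(\delta)$ is the covering number of $\cH$ in the empirical $L_2$ norm. We also need two results from complexity theory.

\begin{fact}[Short probabilistically checkable proofs of proximity]\label{fact:pcpp}
For every $\eta>0$ there is a constant $\kappa$ with the following property. Let $\cA\subseteq\{\pm1\}^r$ be decided by a Boolean circuit of size $s\ge r$. Then there is a randomized verifier that reads at most $\kappa$ bits of an input $\bz$ and of a proof of length $s\,\mathrm{polylog}(s)$. If $\bz\in\cA$, some proof is always accepted. If $\dist(\bz,\cA)>\eta$, every proof is rejected with probability at least $1/2$.
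\end{fact}

This is due to \citet{dinur}, building on \citet{bensasson}. See \citet[Lemma 2.9]{beneliezer} for this formulation.

\begin{fact}[\citealp{spielman}]\label{fact:code}
There is an absolute constant $\delta_0\in(0,1)$ such that for every $k$ there is a code $\Enc:\{0,1\}^k\to\{\pm1\}^\ell$ with $\ell=\mathcal O(k)$ and relative distance at least $\delta_0$, computed by a circuit of size $\mathcal O(k)$.
\end{fact}

By prepending the message and padding, we may assume that the first $k$ symbols display the message and that $\ell$ is a power of two.

\section{Warm Up}\label{sec:warm}

We begin with the range in which an additive bound of the kind studied by \citet{maurya} does hold. Massart's lemma gives $\Rn(\cF)\le\sqrt{2\log(2p^2)/n}$ for the clean class.

\begin{theorem}\label{thm:warm}
There is an absolute constant $K_0$ such that for every $q\in[1,\infty]$ and every sample $S$ in $[-1,1]^p$,
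\[
\big|\Rad(\tF_q)-\Rad(\cF)\big|\le K_0(\epsilon+\epsilon^2)L^{3/2}\,\frac{\max\{1,p^{1/2-1/q}\}}{\sqrt n}.
\]
The bound for $q=\infty$ also holds for $\tF_{\sdp}$.
\end{theorem}

The proof, in Appendix~\ref{app:warm}, is Maurey's sparsification argument \citep{pisier}. For $q\le2$, which includes the Euclidean attack, the adversary costs only logarithmic factors. For $q>2$ the power of $p$ arises from comparing $\norm{\bD}_2$ with $\norm{\bD}_q$. That step looks wasteful, but we will see that it is sharp once $n\ge p^{1+2/q}$.

\section{Main Results}\label{sec:main}

Complete proofs for this section are in Appendix~\ref{app:main}.

\subsection{The $\ell_\infty$ Constraint on Gaussian Data}

\begin{theorem}\label{thm:gauss}
Let $q=\infty$, and let $P$ be either $\mathcal N(\mathbf 0,\mathbf I_p)$ or the uniform distribution on $\{\pm1\}^p$. There are constants $c,K$ such that the following holds whenever $p\ge K$ and $n\le p/\log^Kp$. With probability at least $1-1/p$, the class $\tF_\infty$ shatters a sample of size $n$ from $P$ with margin $c$, and some $\bO\in\cW$ satisfies
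\[
P\,l_{\bO}-P_n\,l_{\bO}\ge c.
\]
\end{theorem}

\begin{proof}[Proof sketch]
The signs of $\mathcal O(\log p)$ coordinates identify each training sample. A circuit of size $n\,\mathrm{polylog}(p)$ decides whether a sign pattern is far from all the training patterns. We write the verifier of Fact~\ref{fact:pcpp} for this circuit as a quadratic form, and let the perturbation of the other coordinates hold the proof. On a fresh sample the adversary has a valid proof and attains a high loss. On a training sample every attempt fails a constant fraction of the checks. The $\ell_1$ constraint only requires the total weight of the checks to be bounded, so this is a constant difference in the loss.
\end{proof}

\subsection{General $\ell_q$ Constraints}

For finite $q$, an adversary who writes $t$ bits can move each coordinate by only $\epsilon t^{-1/q}$. This limits the damage, however large $p$ is.

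\begin{theorem}\label{thm:free}
For $2<q<\infty$ we have $\Rn(\tF_q)\le KL^{3/2}\,n^{-2/(q+2)}$.
\end{theorem}

The better of Theorems~\ref{thm:warm} and~\ref{thm:free} is always tight. Define
\[
\rho_q(n,p)=\begin{cases}n^{-1/2}&1\le q\le2,\\[2pt]
\min\{p^{1/2-1/q}\,n^{-1/2},\ n^{-2/(q+2)}\}&2<q\le\infty.\end{cases}
\]

\begin{theorem}\label{thm:rate}
For every $q\in[1,\infty]$ and all $n,p\ge1$,
\[
cL^{-K}\rho_q(n,p)\le\Gap_n(\tF_q)\le2\,\Rn(\tF_q)\le KL^{3/2}\rho_q(n,p).
\]
\end{theorem}

\begin{proof}[Proof sketch]
A proof of about $k$ bits changes the loss by about $k^{-2/q}$, and it can certify one entry of a string of length $k$. This alone would give a lower bound that grows with $p$ only for $q>4$. To reach $q>2$, we store a table with $D\approx k^{2/q}$ rows of length $k$ in the block of $\bO$ that couples the data to the proof. The data select a row through a Hadamard transform. Under the $\ell_1$ constraint this selection attenuates the signal by $D^{-1/2}\approx k^{-1/q}$, which is just the size of the perturbation. The adversary then certifies one entry of the selected row. So $k^{1+2/q}$ points are shattered with margin about $k^{-2/q}$, and optimizing $k$ gives $\rho_q$.
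\end{proof}

Having a prover supply one row of a table is an idea from Merlin--Arthur communication protocols \citep{aaronson}. Forcing the maximizer over an $\ell_q$ ball to be nearly a sign vector is a device from hardness proofs for matrix norms \citep{hendrickx,bhaskara}.

\subsection{The Semidefinite Program}

In Eq.~\eqref{eq:sdp} the adversary may use fractional proofs, against which Fact~\ref{fact:pcpp} gives no guarantee. We use a different verifier that remains sound against them.

\begin{theorem}\label{thm:sdp}
Let $q=\infty$, and let $\cH=\{h_{\bO}:\bO\in\cW\}$ be any class with $l_{\bO}\le h_{\bO}\le l^{\sdp}_{\bO}$ for all $\bO$. For $p\ge K$ and all $n$,
\[
\Gap_n(\cH)\ge\exp\big(-K\sqrt{\log p\,\log\log p}\big)\,\min\{\sqrt{p/n},\,1\}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
We store a table as a Reed--Muller codeword. The sample controls a switching network that translates the codeword, and the desired entry is then decoded along every line through the origin, as in standard local decoding \citep{yekhanin}. Switches and parity gates do not amplify errors in their linear relaxations. A false claim must therefore violate a $p^{-o(1)}$ fraction of the constraints on average.
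\end{proof}

\section{Implications}

\subsection{Sample Complexity of Uniform Convergence}

By Theorem~\ref{thm:rate}, a bound of the form $\Rad(\tF_q)\le\Rad(\cF)+\mathrm{polylog}(np)/\sqrt n$ holds if and only if $q\le2$. For $2<q<\infty$, and ignoring logarithms, the gap falls to $\delta$ at
\[
n\approx\min\{p^{1-2/q}\delta^{-2},\ \delta^{-(q+2)/2}\}.
\]
For $q=\infty$ we also obtain the sample size on Gaussian data.

\begin{corollary}
Let $P=\mathcal N(\mathbf 0,\mathbf I_p)$ with $p\ge K$, and write $G(\cH)=\E\sup_{h\in\cH}(Ph-P_nh)$. Then $G(\cF)\le K\sqrt{\log p/n}$ for $n\ge\log p$. In contrast, $G(\tF_\infty)\ge c$ for $n\le p/\log^Kp$, and $G(\tF_\infty)\le KL^{5/2}\sqrt{p/n}$ for all $n$.
\end{corollary}

\begin{proof}
The clean gap is at most the largest entry of $|P_n\bx\bx\T-\mathbf I|$, so the first claim follows from Bernstein's inequality. The second follows from Theorem~\ref{thm:gauss}, since $\mathbf 0\in\cW$ makes the supremum nonnegative. For the third, let $R=\max\{1,\max_i\norm{\bx^{(i)}}_\infty\}$. Dividing the data and the radius by $R$ in Theorem~\ref{thm:warm} gives $\Rad(\tF_\infty)\le KR^2L^{3/2}\sqrt{p/n}$. Now symmetrize and use $\E R^2\le KL$.
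\end{proof}

\subsection{What Remains Possible}

Our lower bounds concern guarantees that hold uniformly over $\cW$, which is what Rademacher bounds provide. They leave two routes open.

The first is a loss looser than the SDP. The surrogate of \citet{xie},
$\bx\T\bO\bx+2\epsilon\sum_{ij}|\bO_{ij}||\bx_j|+\epsilon^2\norm{\bO}_1$,
dominates $l^{\sdp}_{\bO}$ and has complexity $\mathcal O(\sqrt{\log p/n})$ by Massart's lemma. Theorem~\ref{thm:sdp} shows that no upper bound on $l_{\bO}$ that is as tight as the SDP can have this property.

The second is to analyze a specific algorithm. The loss $l_{\bO}(\bx)$ is convex in $\bO$, and on $[-1,1]^p$ it has subgradients with entries bounded by $(1+\epsilon)^2$. Given exact attacks, stochastic mirror descent therefore has excess risk $\mathcal O(\sqrt{\log p/n})$ over any closed convex subset of $\cW$ \citep{nemirovski}. In particular, our results are not minimax lower bounds. They show that Rademacher bounds for this class overstate by an exponential amount the number of samples needed to learn it.

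\section{Concluding Remarks}

We determined the adversarial Rademacher complexity of $\ell_1$-bounded Gaussian graphical models for every $\ell_q$ attack, up to logarithmic factors. The additive bounds known for linear models extend exactly as far as the Euclidean norm. We did not optimize the logarithms or the dependence on $\epsilon$. We also leave open whether the SDP loss has a constant gap at polynomial sample sizes, as the exact loss does.

\newpage
\appendix

\section{Proofs of Section \ref{sec:warm}: Warm Up}\label{app:warm}

For an integer $t\ge1$, let $\cG_t$ consist of the functions
\[
g_{\bA,\bB}(\bx)=\max_{\bD\in\R^t,\ \norm{\bD}_q\le1}\ 2\bD\T\bA\bx+\bD\T\bB\bD,
\]
where $\bA\in\R^{t\times p}$, $\bB\in\R^{t\times t}$ and $\norm{\bA}_1,\norm{\bB}_1\le3$. For $\bO\in\cW$ we have
\begin{align}
l_{\bO}(\bx)=\bx\T\bO\bx+(\epsilon+\epsilon^2)\,g_{\bA,\bB}(\bx),\qquad
\bA=\frac{\bO}{1+\epsilon},\quad\bB=\frac{\epsilon\,\bO}{1+\epsilon}.\label{eq:split}
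\end{align}
Here $\bB$ is symmetric and $\norm{\bA}_1+\norm{\bB}_1\le1$.

\begin{lemma}\label{lem:maurey}
Let $t\le2p$ and $\omega=\max\{1,t^{1/2-1/q}\}$. Then $\Rn(\cG_t)\le KL^{3/2}\omega/\sqrt n$ with $K$ absolute.
\end{lemma}

\begin{proof}
Every feasible $\bD$ has $\norm{\bD}_2\le\omega$ and $\norm{\bD}_\infty\le1$. The matrix $\bA$ is the mean of a random matrix with values in $\{\mathbf 0\}\cup\{\pm3\mathbf e_i\mathbf e_j\T\}$. Let $\bA_k$ be the average of $k$ independent copies, and define $\bB_k$ in the same way. For $\bx\in[-1,1]^p$, independence gives $\E\norm{(\bA_k-\bA)\bx}_2^2\le9/k$.

Let $(i_a,j_a)$ be the positions of the nonzero terms sampled for $\bB_k$. By symmetrization,
\[
\E\sup_{\bD,\bD'}|\bD\T(\bB_k-\bB)\bD'|\le\frac6k\,\E\sup_{\bD,\bD'}\Big|\sum_a\sigma_a\bD_{i_a}\bD'_{j_a}\Big|,
\]
where $\bD,\bD'$ range over the unit $\ell_q$ ball. Write $uv=\frac14(u+v)^2-\frac14(u-v)^2$. The function $w^2/4$ is $1$-Lipschitz on $[-2,2]$ and vanishes at $0$. By the contraction principle, the last expectation is at most
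\[
2\sum_\pm\E\sup_{\bD,\bD'}\Big|\sum_a\sigma_a(\bD_{i_a}\pm\bD'_{j_a})\Big|\le8\omega\sqrt k,
\]
since $\E\norm{\sum_a\sigma_a\mathbf e_{i_a}}_2\le\sqrt k$. Moreover,
\begin{align}
|g_{\bA,\bB}(\bx)-g_{\bA_k,\bB_k}(\bx)|\le2\omega\norm{(\bA_k-\bA)\bx}_2+\sup_{\bD,\bD'}|\bD\T(\bB_k-\bB)\bD'|.\label{eq:lip}
\end{align}
So some realization $g_{\bA_k,\bB_k}$ is within $K\omega/\sqrt k$ of $g_{\bA,\bB}$ in the empirical $L_2$ norm. There are at most $(2tp+1)^k(2t^2+1)^k$ realizations in total. Hence $\log N(\delta)\le KL\omega^2/\delta^2$ for $\delta\le9$. All functions in $\cG_t$ are bounded by $9$, and Dudley's bound with $a=n^{-1/2}$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:warm}}

\begin{proof}
By Eq.~\eqref{eq:split} and the symmetry of the signs, $|\Rad(\tF_q)-\Rad(\cF)|\le(\epsilon+\epsilon^2)\Rad(\cG_p)$. Apply Lemma~\ref{lem:maurey}.

For the SDP, replace $g_{\bA,\bB}$ by the maximum of $2\mathbf m\T\bA\bx+\ip{\bB}{\bZ}$ over $\bZ\succeq\mathbf m\mathbf m\T$ with $|\bZ_{ij}|\le1$. Here $\norm{\mathbf m}_2\le\sqrt p$, and $\bZ$ is the Gram matrix of vectors of norm at most one. By Grothendieck's inequality, Eq.~\eqref{eq:lip} still holds with its last term doubled. The rest of the argument is unchanged.
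\end{proof}

\section{Proofs of Section \ref{sec:main}: Main Results}\label{app:main}

\subsection{Two Lemmas}

\begin{lemma}\label{lem:shatter}
If $\cH$ shatters $N\ge2$ points of $[-1,1]^p$ with margin $\mu$, then $\Gap_n(\cH)\ge\frac\mu8\sqrt{\min\{N,n\}/n}$. In addition, $\Gap_n(\tF_q)\ge c/\sqrt n$ for all $q$, $n$ and $p$.
\end{lemma}

\begin{proof}
Let $P$ be uniform on $N'=\min\{N,2n\}$ of the points. The centered number $X$ of occurrences of a given point has variance $v\ge n/(2N')\ge1/4$ and fourth moment at most $3v^2+v\le7v^2$. H\"older's inequality gives $\E|X|\ge v^{3/2}/(\E X^4)^{1/2}\ge\sqrt{v/7}$. Hence $\E\norm{P-P_n}_1\ge\sqrt{N'/(14n)}$. Let $U$ be the set of points with more mass under $P$ than under $P_n$. The corresponding $h$ satisfies $Ph-P_nh\ge\frac\mu2\norm{P-P_n}_1$, which proves the first claim.

For the second, let $P$ be uniform on $\{\mathbf 0,\mathbf e_1\}$ and use $\bO\in\{\mathbf 0,\mathbf e_1\mathbf e_1\T\}$. The nonzero matrix has losses $\epsilon^2$ and $(1+\epsilon)^2$ at the two points. So the gap is at least $\E(P(\mathbf e_1)-P_n(\mathbf e_1))_+=\frac14\E\norm{P-P_n}_1\ge c/\sqrt n$.
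\end{proof}

\begin{lemma}[A quadratic verifier]\label{lem:verifier}
For every $\eta>0$ there are $\gamma\in(0,1]$ and $K$ with the following property. Let $\cA\subseteq\{\pm1\}^r$ be decided by a circuit of size $s\ge\max\{r,3\}$. There are an integer $m$ with $r\le m\le Ks\log^Ks$, a symmetric $\bE\in\R^{m\times m}$ with zero diagonal and $\norm{\bE}_1\le1$, and a number $e_0\in[-1,1]$ such that, writing $\bz$ for the first $r$ entries of $\by\in\{\pm1\}^m$:
\begin{enumerate}[label=(\alph*),nosep]
\item $\by\T\bE\by\le e_0$ for every $\by$;
\item every $\bz\in\cA$ extends to some $\by$ with $\by\T\bE\by=e_0$;
\item $\by\T\bE\by\le e_0-\gamma$ whenever $\dist(\bz,\cA\cup-\cA)>\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the verifier of Fact~\ref{fact:pcpp}, with proof length $m'$. After increasing $\kappa$, we may assume that its queries are nonadaptive. Draw $M=8(r+m')$ of its tests independently. Fix an input with $\dist(\bz,\cA)>\eta$ and a proof. By Hoeffding's inequality, fewer than $M/4$ tests reject with probability at most $e^{-M/8}$. There are at most $2^{r+m'}$ such pairs, so we can fix $M$ tests of which at least $M/4$ reject each pair.

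Consider a test that reads the signs $w_1,\dots,w_\kappa$. Introduce a new variable $\lambda_\alpha\in\{0,1\}$ for every pattern $\alpha\in\{\pm1\}^\kappa$ that it accepts, and give the test the penalty
\[
\Big(\sum_\alpha\lambda_\alpha-1\Big)^2+\sum_{i=1}^\kappa\Big(\sum_\alpha\lambda_\alpha\alpha_i-w_i\Big)^2.
\]
This is a nonnegative integer. It can be made zero exactly when the test accepts.

Write each $\lambda_\alpha$ as $(1+y)/2$ for a sign $y$, add up the penalties, and replace squares of signs by $1$. The result is a multilinear polynomial $\Pi$ of degree at most two. Its coefficients have total absolute value at most $K_1M$, where $K_1\ge1$ depends only on $\kappa$. Multiply its linear terms by one more sign $y_0$. The new polynomial has the form $K_1M(e_0-\by\T\bE\by)$, with $e_0$ and $\bE$ of the required kind. Its value equals that of $\Pi$ after all other signs are multiplied by $y_0$. This gives (a) and (b), and also (c) with $\gamma=1/(4K_1)$.
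\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}

\begin{proof}
Take $\gamma$ from Lemma~\ref{lem:verifier} with $\eta=1/8$. Choose $\beta\in(0,1]$, and then $\zeta\in(0,1]$, so small that
\begin{align}
\beta\le\epsilon\gamma/4,\qquad\beta^2(2+\epsilon)^2+8(1+\epsilon)\zeta\le\epsilon\beta/160.\label{eq:beta}
\end{align}

\emph{Typical samples.} Let $\bh=\bh(\bx)$ be the first $r=\lceil K_1\log p\rceil$ coordinates of $\bx$. Split the other coordinates into $\lfloor(p-r)/r\rfloor$ groups of size $r$, ignoring any remainder, and let $\bar\bx_a$ be the average over group $a$. Put $\nu=\E|\bx_1|\ge\sqrt{2/\pi}$. Call $\bx$ typical if
\[
\rms{\bh}\le2,\qquad\Big|\frac{\norm{\bh}_1}r-\nu\Big|\le\frac1{160},\qquad
\#\Big\{j:|\bh_j|<\frac1{10}\Big\}\le\frac r8,\qquad\max_a|\bar\bx_a|\le\zeta.
\]
Note that $\Pr(|\bx_1|<1/10)<0.08$. For a large constant $K_1$, standard exponential tail bounds show that $\bx$ is typical with probability at least $1-p^{-4}$. They also show that for each fixed $\bz\in\{\pm1\}^r$, we have $|\ip{\bz}{\sign\bh}|\le r/8$ with probability at least $1-p^{-4}$.

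Let $\bz^{(j)}=\sign\bh(\bx^{(j)})$. With probability at least $1-1/p$, all samples are typical and $|\ip{\bz^{(i)}}{\bz^{(j)}}|\le r/8$ for all $i\ne j$. Fix such a sample.

\emph{The precision matrix.} For a nonempty $V\subseteq[n]$, let
\[
\cA=\{\bz\in\{\pm1\}^r:|\ip{\bz}{\bz^{(j)}}|\le r/8\text{ for all }j\in V\}.
\]
Then $\cA=-\cA$, and $\cA$ is decided by a circuit of size $\mathcal O(nr^2)$. Take $m,\bE,e_0$ from Lemma~\ref{lem:verifier}. If $n\le p/\log^Kp$ with $K$ large, there are at least $m$ groups, and we let $\bar\bx\in\R^m$ list the first $m$ averages. With $d_a=\sum_b|\bE_{ab}|$, define
\[
\Phi(\bv,\bu)=\bu\T\bE\bu+\sum_{a=1}^md_a\bu_a^2+\frac1r\sum_{a=1}^r(\bu_a+\beta\bv_a)^2,\qquad
\bx\T\bO\bx=\tfrac16\Phi(\bh(\bx),\bar\bx).
\]
The first two terms together are diagonally dominant, so $\Phi$ is positive semidefinite. Its coefficients have total absolute value at most $2+(1+\beta)^2\le6$. Substituting averages for variables does not increase this total. Thus $\bO\in\cW$.

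\emph{The adversarial loss.} The adversary can move each entry of $\bh$ and each group average independently within $[-\epsilon,\epsilon]$. By convexity,
\[
6\,l_{\bO}(\bx)=\max_{\bs\in\{\pm1\}^r,\ \by\in\{\pm1\}^m}\Phi(\bh+\epsilon\bs,\bar\bx+\epsilon\by).
\]
Let $\bx$ be typical. Replacing $\bar\bx$ by $\mathbf 0$ changes $\Phi$ by at most $3(2\epsilon\zeta+\zeta^2)+2\beta\zeta(2+\epsilon)\le8(1+\epsilon)\zeta$. With $\bz$ the first $r$ entries of $\by$,
\[
\Phi(\bh+\epsilon\bs,\epsilon\by)=\epsilon^2(\by\T\bE\by+\norm{\bE}_1+1)+\frac{2\epsilon\beta}r\ip{\bz}{\bh}+\frac{2\epsilon^2\beta}r\ip{\bz}{\bs}+\beta^2\rms{\bh+\epsilon\bs}^2.
\]
The third term has maximum $2\epsilon^2\beta$ over $\bs$, whatever $\bz$ is. The last term lies in $[0,\beta^2(2+\epsilon)^2]$. Put $b=\epsilon^2(e_0+\norm{\bE}_1+1+2\beta)$. By Eq.~\eqref{eq:beta},
\begin{align}
|6\,l_{\bO}(\bx)-b-g(\bh)|\le\frac{\epsilon\beta}{160},\qquad
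g(\bh)=\max_{\by\in\{\pm1\}^m}\Big[\epsilon^2(\by\T\bE\by-e_0)+\frac{2\epsilon\beta}r\ip{\bz}{\bh}\Big].\label{eq:g}
\end{align}

If $\bx$ is typical and $\sign\bh\in\cA$, property (b) gives $g(\bh)\ge2\epsilon\beta(\nu-1/160)$.

Now let $\bx=\bx^{(j)}$ with $j\in V$, and consider any $\by$. If $\dist(\bz,\cA)>1/8$, property (c) bounds the bracket in Eq.~\eqref{eq:g} by $-\epsilon^2\gamma+4\epsilon\beta\le0$. Otherwise, since every point of $\cA$ is at distance at least $7/16$ from $\bz^{(j)}$, the vector $\bz$ disagrees with $\sign\bh$ in at least $r/4$ places. In at least $r/8$ of them the entry of $\bh$ has magnitude at least $1/10$. So $\ip{\bz}{\bh}/r\le\nu+1/160-1/40$. By property (a), we conclude that $g(\bh)\le2\epsilon\beta(\nu-3/160)$.

\emph{Conclusion.} The two bounds on $g$ differ by $\epsilon\beta/40$. Put $\mu=\epsilon\beta/480$. By Eq.~\eqref{eq:g} there is $\theta\in[0,K]$ such that $l_{\bO}(\bx^{(j)})\le\theta$ for $j\in V$, while $l_{\bO}(\bx)\ge\theta+\mu$ for every typical $\bx$ with $\sign\bh(\bx)\in\cA$. The samples outside $V$ are of the second kind, so the sample is shattered with margin $\mu$.

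Finally take $V=[n]$. A fresh sample is of the second kind with probability at least $1-(n+1)p^{-4}$. Since $l_{\bO}\ge0$, for large $p$ we obtain $P\,l_{\bO}\ge\theta+\mu/2\ge P_n\,l_{\bO}+\mu/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:free}}

We approximate the adversary by one who controls only $2t$ coordinates. The self-bounding step below follows a technique of \citet{rudelson} and \citet{srebro}.

\begin{lemma}\label{lem:reduce}
Let $2<q<\infty$ and $1\le t\le p$, and let $S$ be a sample in $[-1,1]^p$. Let $\bA,\bB\in\R^{p\times p}$ with $\bB$ symmetric and $\norm{\bA}_1+\norm{\bB}_1\le1$. Then some function in $\cG_{2t}$ is within $KL^{3/2}t^{-2/q}$ of $g_{\bA,\bB}$ at every point of $S$.
\end{lemma}

\begin{proof}
\emph{Heavy and light rows.} Let $d_i=\norm{\bA_i}_1+\norm{\bB_i}_1$ be the weight of row $i$. Let $H$ index the $t$ largest weights, and let $I$ index the other nonzero weights. If $I$ is empty there is nothing to prove. For $i\in I$ we have $d_i\le1/t$. By H\"older's inequality, for $\norm{\bD}_q\le1$,
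\[
|\bD_I\T\bB_{II}\bD_I|\le\sum_{i\in I}d_i\bD_i^2\le\Big(\sum_{i\in I}d_i|\bD_i|^q\Big)^{2/q}\le t^{-2/q}.
\]
We drop this term, after which the objective is linear in $\bD_I$. Put
\[
s=\frac q{q-1}\in(1,2),\qquad W=\Big(\sum_{i\in I}d_i^s\Big)^{1/s}\le t^{-1/q},\qquad\pi(i)=\frac{d_i^s}{W^s},\qquad
f_{\bx,\bD_H}(i)=\frac{\bA_i\bx+\bB_{iH}\bD_H}{d_i}.
\]
Then $\pi$ is a distribution on $I$ and $|f_{\bx,\bD_H}|\le1$. Maximizing over $\bD_I$ first leaves
\begin{align}
\max_{\norm{\bD_H}_q\le1}\ 2\bD_H\T\bA_H\bx+\bD_H\T\bB_{HH}\bD_H+2\big(1-\norm{\bD_H}_q^q\big)^{1/q}\,W\,\norm{f_{\bx,\bD_H}}_{L_s(\pi)}.\label{eq:reduced}
\end{align}

Let $\pi_t$ be the empirical measure of $t$ independent draws $i_1,\dots,i_t$ from $\pi$. Replacing $\pi$ by $\pi_t$ in Eq.~\eqref{eq:reduced} gives a function in $\cG_{2t}$. Indeed, it is obtained by adding to $H$ new coordinates $\bD'_1,\dots,\bD'_t$ with the terms $2\bD'_aWt^{-1/s}f_{\bx,\bD_H}(i_a)$, and the new rows have total weight at most $Wt^{1/q}\le1$.

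Let $\cK$ consist of $0$ and all $f_{\bx,\bD_H}$ with $\bx\in S$ and $\norm{\bD_H}_q\le1$. Since $W\le t^{-1/q}$, it suffices to find draws with
\begin{align}
\sup_{f\in\cK}\big|\norm{f}_{L_s(\pi_t)}-\norm{f}_{L_s(\pi)}\big|\le KL^{3/2}t^{-1/q}.\label{eq:goal}
\end{align}

\emph{Covering.} Let $t^{-1/q}\le u\le1$. Round the entries of $\bD_H$ toward zero to multiples of $u$. This changes $f$ by at most $u$ in the supremum norm and leaves at most $u^{-q}$ nonzero entries. So $\cK$ has a $u$-cover in that norm of size at most $1+n(1+2t/u)^{u^{-q}}\le\exp(KLu^{-q})$. Every subclass has a $2u$-cover of this size drawn from its own elements.

\emph{Localization.} For $\nu>0$, let $\cK_\nu=\{f\in\cK:\norm{f}_{L_s(\pi)}\le\nu\}$ and
\[
Z_\nu=\sup_{f\in\cK_\nu}\big|\pi_t|f|^s-\pi|f|^s\big|,\qquad\hat\nu=(\nu^s+Z_\nu)^{1/s}.
\]
Every $f\in\cK_\nu$ has $\norm{f}_{L_s(\pi_t)}\le\hat\nu$. Since $2(s-1)\le s$, it also has $\norm{|f|^{s-1}}_{L_2(\pi_t)}\le\hat\nu^{s-1}$. By the mean value theorem, for $f,f'\in\cK_\nu$,
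\[
\big\||f|^s-|f'|^s\big\|_{L_2(\pi_t)}\le4\hat\nu^{s-1}\norm{f-f'}_\infty.
\]
Symmetrize, and apply Dudley's bound conditionally on the draws. Since $0\in\cK_\nu$, this gives
\[
\E Z_\nu\le K\,\E\hat\nu^{s-1}\Big(t^{-1/q}+t^{-1/2}\int_{t^{-1/q}}^1\sqrt{Lu^{-q}}\,du\Big)\le\delta\,(\nu^s+\E Z_\nu)^{1/q},\qquad\delta:=K\sqrt L\,t^{-1/q}.
\]
Here we used $q>2$ for the integral, and Jensen's inequality with $(s-1)/s=1/q$. For $\nu\ge\delta$, the ratio $z=\E Z_\nu/\nu^s$ thus satisfies $z\le(\delta/\nu)(1+z)^{1/q}\le\delta/\nu+z/2$. Hence $\E Z_\nu\le2\delta\nu^{s-1}$.

Consider the scales $\nu=\delta,2\delta,4\delta,\dots$, up to the first that is at least $1$. Their number $J$ is at most $KL$. Summing $Z_\nu/\nu^{s-1}$ over the scales and taking expectations, we find draws with $Z_\nu\le2J\delta\nu^{s-1}$ at every scale.

Given $f\in\cK$, put $a=\norm{f}_{L_s(\pi_t)}$ and $b=\norm{f}_{L_s(\pi)}$, and let $\nu$ be the smallest scale with $\nu\ge b$. If $\nu=\delta$, then $a,b\le3J\delta$. Otherwise $b>\nu/2$, and $|a-b|\le|a^s-b^s|/b^{s-1}\le4J\delta$. This proves Eq.~\eqref{eq:goal}.
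\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
If $p\le n^{q/(q+2)}$, the claim follows from Theorem~\ref{thm:warm} and the bound on $\Rn(\cF)$. Otherwise let $t=\lceil n^{q/(q+2)}\rceil\le p$. By Eq.~\eqref{eq:split} and Lemmas~\ref{lem:maurey} and~\ref{lem:reduce},
\[
\Rad(\tF_q)\le\Rad(\cF)+KL^{3/2}\big(t^{-2/q}+t^{1/2-1/q}n^{-1/2}\big)\le KL^{3/2}n^{-2/(q+2)}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

\begin{lemma}\label{lem:table}
Let $2<q<\infty$. There are constants $k_0,K,c$ such that, if $k\ge k_0$ and $p\ge Kk\log^Kk$, then $\tF_q$ shatters at least $k^{1+2/q}/3$ points of $\{-1,0,1\}^p$ with margin $ck^{-2/q}\log^{-K}k$.
\end{lemma}

\begin{proof}
\emph{Step 1: selecting a row of a table.} Take $\Enc:\{0,1\}^k\to\{\pm1\}^\ell$ from Fact~\ref{fact:code}, and put $D=\lceil k^{2/q}\rceil\le\ell$ and $r=4\ell$. Let $\mathbf b_1,\dots,\mathbf b_D\in\{\pm1\}^\ell$ be distinct rows of a Hadamard matrix. For a table $T\in\{0,1\}^{D\times k}$ with rows $T_a$, and masks $\bm\xi_1,\dots,\bm\xi_D\in\{\pm1\}^\ell$, put $\bw_a=\Enc(T_a)\odot\bm\xi_a$. Define the block diagonal $r\times r$ matrix
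\[
\bM_T=\mathrm{diag}\Big(\frac1\ell\sum_{a=1}^D\bw_a\mathbf b_a\T,\ \mathbf I_{3\ell}\Big).
\]
Each row of the first block has Euclidean norm $\sqrt{D/\ell}$. So every row of $\bM_T$ has $\ell_1$ norm at most $\sqrt D$.

For a fixed table and uniformly random masks, the matrix with columns $\bw_a$ has independent uniform signs. Its expected operator norm is $\mathcal O(\sqrt\ell)$. Thus $\norm{\bM_T}_{\mathrm{op}}\le K_1$ with probability at least $1/2$, for an absolute constant $K_1$. By averaging, we can fix the masks so that this bound holds for at least half of all tables. Call those tables good.

For $(a,j)\in[D]\times[k]$, define a vector that does not depend on $T$, and note its image:
\[
\bv_{a,j}=(\mathbf b_a,\ \bm\xi_a,\ \Enc(\mathbf e_j),\ \mathbf 1),\qquad
\bh:=\bM_T\bv_{a,j}=(\bw_a,\ \bm\xi_a,\ \Enc(\mathbf e_j),\ \mathbf 1)\in\{\pm1\}^r.
\]

\emph{Step 2: verifying an entry of the row.} Let
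\[
\cA=\big\{(\Enc(\tau)\odot\bm\xi,\ \bm\xi,\ \Enc(\tau'),\ \mathbf 1):\bm\xi\in\{\pm1\}^\ell,\text{ and }\tau,\tau'\in\{0,1\}^k\text{ have a common }1\big\}.
\]
A circuit of size $\mathcal O(k)$ decides $\cA$: it removes the mask, reads off the two messages, encodes them again, and compares. If $T_{aj}=1$, then $\bh\in\cA$. If $T_{aj}=0$, every element of $\cA$ has $\tau\ne T_a$ or $\tau'\ne\mathbf e_j$, so it differs from $\bh$ in at least $\delta_0\ell$ places. Every element of $-\cA$ differs from $\bh$ on the whole last block. In this case $\dist(\bh,\cA\cup-\cA)\ge\delta_0/4$.

Apply Lemma~\ref{lem:verifier} with $\eta=\delta_0/8$ to obtain $\gamma,m,\bE,e_0$, and define
\[
g(\bh)=\max_{\by\in\{\pm1\}^m}\Big[\by\T\bE\by-e_0+\frac\gamma r\ip{\bh}{\bz}\Big].
\]
The bracket is multilinear in $\by$, so its maximum over $[-1,1]^m$ is the same. If $T_{aj}=1$, then $g(\bh)=\gamma$. If $T_{aj}=0$, then for each $\by$ either (c) applies and the bracket is at most $0$, or $\dist(\bz,\bh)\ge\eta$. Therefore
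\begin{align}
g(\bh)=\gamma\ \text{ if }T_{aj}=1,\qquad g(\bh)\le\gamma-2\eta\gamma\ \text{ if }T_{aj}=0.\label{eq:yesno}
\end{align}

\emph{Step 3: the precision matrix.} For $i\in[m]$, put $\omega_i=\sum_{i'}|\bE_{ii'}|+\mathbf 1[i\le r]/r$, so that $\sum_i\omega_i\le2$. Represent variable $i$ by a group of $m_i=\lfloor m\omega_i\rfloor+1$ coordinates. The total $t=\sum_im_i$ lies in $[m,3m]$, so $\omega_i\le3m_i/t$ and $k\le t\le Kk\log^Kk$. For $\bu\in\R^t$, let $\bar\bu\in\R^m$ be the vector of group averages. Then $\sum_i\omega_i\bar\bu_i^2\le3\rms{\bu}^2$. By Cauchy--Schwarz, for all $\bu,\bu'\in\R^t$ and $\bh'\in\R^r$,
\begin{align}
|\bar\bu\T\bE\bar\bu'|\le3\rms{\bu}\rms{\bu'},\qquad\Big|\frac1r\sum_{i\le r}\bh'_i\bar\bu_i\Big|\le2\rms{\bh'}\rms{\bu}.\label{eq:cs}
\end{align}
Put $\alpha=\epsilon t^{-1/q}$, $\chi=1-2/q$ and $\Lambda=32/(\chi\eta\gamma)\ge4$. For a good table $T$, define on $\R^r\times\R^t$ the quadratic form
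\[
\Phi_T(\bv,\bu)=\Lambda\rms{\bu}^2+\bar\bu\T\bE\bar\bu+\frac{\alpha\gamma}r\sum_{i\le r}(\bM_T\bv)_i\bar\bu_i+\alpha^2\rms{\bM_T\bv}^2.
\]
By Eq.~\eqref{eq:cs}, $\Phi_T\ge(\rms{\bu}-\alpha\rms{\bM_T\bv})^2\ge0$. Its coefficients have total absolute value at most $\Lambda+1+\alpha\sqrt D+\alpha^2D$. Since $\alpha^2D\le2\epsilon^2$, this is at most a constant $K_2$. Our assumption on $p$ gives $p\ge r+t$, so $\Phi_T/K_2$ defines a matrix $\bO_T\in\cW$. The data points are $\bx_{a,j}=(\bv_{a,j},\mathbf 0)$.

\emph{Step 4: the adversarial loss.} Write a perturbation of the first $r+t$ coordinates as $(\bD',\alpha\bu)$, and put $\bh'=\bh+\bM_T\bD'$. The value of $\Phi_T/\alpha^2$ at the perturbed point is
\[
\Psi=\Lambda\rms{\bu}^2+\bar\bu\T\bE\bar\bu+\frac\gamma r\sum_{i\le r}\bh'_i\bar\bu_i+\rms{\bh'}^2.
\]
It is feasible to take $\bD'=\mathbf 0$ and any sign vector $\bu$ that is constant on groups. So $\max\Psi\ge\Lambda+1+e_0+g(\bh)$.

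Conversely, a feasible perturbation has $\frac1t\sum_i|\bu_i|^q\le1$ and $\rms{\bD'}\le\epsilon r^{-1/q}$. Since $T$ is good, $\rms{\bh'-\bh}\le\zeta:=K_1\epsilon r^{-1/q}$. We choose $k_0$ so that $5\zeta\le\eta\gamma/2$. For $x\ge0$, Bernoulli's inequality gives
\[
1+\tfrac2q(x^q-1)-x^2-\chi(x-1)^2=\tfrac{2x}q\big(x^{q-1}-(q-1)x+q-2\big)\ge0.
\]
Let $\bs\in\{\pm1\}^t$ be the sign vector of $\bu$, with ties broken arbitrarily, and let $\varrho=\rms{\bu-\bs}$. Averaging the last inequality over $x=|\bu_i|$ gives $\rms{\bu}^2\le1-\chi\varrho^2$. Now replace $(\bu,\bh')$ by $(\bs,\bh)$ in the last three terms of $\Psi$. By Eq.~\eqref{eq:cs}, they change by at most $6\varrho$, $2\varrho+2\zeta$ and $3\zeta$ respectively. Since $\bar\bs\in[-1,1]^m$,
\[
\Psi-\big(\Lambda+1+e_0+g(\bh)\big)\le8\varrho-\Lambda\chi\varrho^2+5\zeta\le\frac{16}{\Lambda\chi}+5\zeta\le\eta\gamma.
\]
By Eq.~\eqref{eq:yesno}, the loss $l_{\bO_T}$ at every point with $T_{aj}=1$ exceeds the loss at every point with $T_{aj}=0$ by at least $\alpha^2\eta\gamma/K_2\ge ck^{-2/q}\log^{-K}k$.

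There are at least $2^{Dk-1}$ good tables. By the Sauer--Shelah lemma, they realize all patterns on some set of $\lfloor Dk/2\rfloor\ge k^{1+2/q}/3$ positions. The corresponding points are shattered.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
The upper bound follows from Theorems~\ref{thm:warm} and~\ref{thm:free}, the bound on $\Rn(\cF)$, and $0\le l_{\bO}\le(1+\epsilon)^2$.

For $q\le2$, the lower bound is the second claim of Lemma~\ref{lem:shatter}. For $q>2$, write $\rho_q=\min\{p,n^{q/(q+2)}\}^{1/2-1/q}/\sqrt n$, reading $q/(q+2)$ as $1$ when $q=\infty$. For a large constant $K_3$, let
\[
k=\big\lfloor\min\{p/(K_3L^{K_3}),\ n^{q/(q+2)}\}\big\rfloor.
\]
If $k$ is below a suitable constant, then $\rho_q\le KL^K/\sqrt n$, and the second claim of Lemma~\ref{lem:shatter} again suffices. Otherwise $\tF_q$ shatters at least $k^{1+2/q}/3$ points of $[-1,1]^p$ with margin $cL^{-K}k^{-2/q}$. For finite $q$ this is Lemma~\ref{lem:table}. For $q=\infty$ it is Theorem~\ref{thm:gauss} with $k$ uniform sign vectors. Since $k^{1+2/q}\le n$, Lemma~\ref{lem:shatter} gives
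\[
\Gap_n(\tF_q)\ge cL^{-K}k^{-2/q}\sqrt{k^{1+2/q}/n}=cL^{-K}k^{1/2-1/q}/\sqrt n.
\]
After adjusting $c$ and $K$, this is at least $cL^{-K}\rho_q(n,p)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sdp}}

\begin{proof}
\emph{Step 1: a decoding circuit.} Let $\FF$ be a field with $Q=2^b\ge4$ elements, let $m\ge1$, and put $d=bm$. Fix a basis $e_1,\dots,e_d$ of $\FF^m$ over $\FF_2$. Choose $H\subseteq\FF$ with $|H|=\lfloor(Q-2)/m\rfloor+1\ge Q/(2m)$. Our data points will be indexed by $H^m$.

Given $U\subseteq H^m$, interpolate its indicator on $H^m$ by a polynomial of degree less than $|H|$ in each variable. The total degree is at most $Q-2$. Compose the polynomial with an $\FF_2$-linear map $\FF\to\FF_2$ that sends $1$ to $1$, and call the result $f$. Since $\sum_{\tau\in\FF}\tau^j=0$ for $0\le j\le Q-2$, every line $\mathcal L$ through the origin satisfies
\begin{align}
\bigoplus_{w\in\mathcal L\setminus\{0\}}f(a+w)=f(a)=\mathbf 1[a\in U]\qquad(a\in H^m).\label{eq:line}
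\end{align}

The inputs of the circuit are the bits $a_1,\dots,a_d$ of $a=\sum_ia_ie_i$. For each $w\in\FF^m$ there is a constant gate $g_0(w)=f(w)$. For $i\in[d]$ there is a switch $g_i(w)$, which outputs $g_{i-1}(w)$ if $a_i=0$ and $g_{i-1}(w+e_i)$ if $a_i=1$. Then $g_d(w)=f(a+w)$. For each line $\mathcal L$ through the origin, a chain of two-input parity gates computes the left side of Eq.~\eqref{eq:line}. Call this output $o_{\mathcal L}$. There are at least $Q^{m-1}$ such lines, and they partition the nonzero points. The circuit has $\mathcal O(dQ^m)$ gates.

\emph{Step 2: a robust linear system.} Introduce a variable in $[0,1]$ for every input and every gate. A constant gate gets the equation that fixes its value. For any other gate, with variable $v$, input variables $v_1,\dots,v_j$ ($j\le3$) and truth table $G$, introduce variables $\lambda_\alpha\in[0,1]$ for $\alpha\in\{0,1\}^j$ and the equations
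\[
\sum_\alpha\lambda_\alpha=1,\qquad\sum_\alpha\lambda_\alpha\alpha_i=v_i\quad(i\le j),\qquad\sum_\alpha\lambda_\alpha G(\alpha)=v.
\]
Finally add the equations $o_{\mathcal L}=1$. The number $M$ of equations and the number of variables are both $\mathcal O(dQ^m)$. If $a\in U$, the true computation gives a $0/1$ solution with inputs $a$.

We claim that if $a\in H^m\setminus U$, every assignment in $[0,1]$ with inputs $a$ has average absolute residual at least $c/(dQ)$. Let $\mathrm{res}(g)$ be the sum of the absolute residuals of the equations of gate $g$. Let $\mathrm{err}(g)$ be the distance of its variable from its true value. For a constant gate the two are equal.

Each other gate $g$ has two deciding inputs, whose true values determine the output. These are both inputs of a parity gate, or the control bit and the selected input of a switch. The equations show that the total $\lambda$-mass of patterns in which a given input is wrong is within $\mathrm{res}(g)$ of the error of that input. Likewise, the mass of patterns with a wrong output is within $\mathrm{res}(g)$ of $\mathrm{err}(g)$. A pattern with a wrong output has a wrong deciding input. Hence
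\[
\mathrm{err}(g)\le3\,\mathrm{res}(g)+\sum_{g'\text{ deciding input of }g}\mathrm{err}(g').
\]
Control bits have error zero. For fixed $a$, each gate is a deciding input of at most one gate, because every layer of switches is a permutation and the lines are disjoint away from the origin. Unrolling the inequality gives $\sum_{\mathcal L}\mathrm{err}(o_{\mathcal L})\le3\sum_g\mathrm{res}(g)$. The true outputs are $0$, so the equation $o_{\mathcal L}=1$ has residual $1-\mathrm{err}(o_{\mathcal L})$. The total residual is therefore at least $Q^{m-1}/3$, which proves the claim.

\emph{Step 3: the precision matrix.} Write the $j$th variable as $(\by_0+\by_j)/2$ and the constant $1$ as $\by_0$, numbering the inputs $1,\dots,d$. Each equation becomes $\ip{\bc}{\by}=0$ for a vector $\bc$ with $\norm{\bc}_1\le9$. Define
\[
\Phi(\by)=\frac1{d+1}\sum_{j=0}^d\by_j^2+\frac1M\sum_{\bc}\Big[\norm{\bc}_1\sum_j|\bc_j|\by_j^2-\ip{\bc}{\by}^2\Big],\qquad
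\phi=1+\frac1M\sum_{\bc}\norm{\bc}_1^2.
\]
By Cauchy--Schwarz, $\Phi$ is positive semidefinite, and its coefficients have bounded total absolute value. Give each $\by_j$ its own coordinate of $\R^p$. Substitute $\by_j=\bx_j/(1+\epsilon)$ for $j\le d$ and $\by_j=\bx_j/\epsilon$ for $j>d$. For a suitable constant $K_1$, the form $\Phi/K_1$ then defines a matrix $\bO_U\in\cW$.

The data point $\bx^a$ has entries $\bx^a_0=1$ and $\bx^a_j=2a_j-1$ for $j\in[d]$, and is zero elsewhere. It does not depend on $U$. If $a\in U$, let $\by$ be the sign vector of the true computation, with $\by_0=1$. The perturbation $\bD=\epsilon\by$ shows that $l_{\bO_U}(\bx^a)\ge\phi/K_1$.

\emph{Step 4: soundness against the SDP.} Let $a\notin U$, write $\bx=\bx^a$, and let $(\mathbf m,\bZ)$ be feasible in Eq.~\eqref{eq:sdp}. Apply the scaling of Step 3 to the vector $\bx+\mathbf m$ and to the matrix $\bx\bx\T+\bx\mathbf m\T+\mathbf m\bx\T+\bZ$. This gives $\by$ and $\mathbf Y\succeq\by\by\T$ with $\mathbf Y_{jj}\le1$ for all $j$. For $j\le d$ we have $|\by_j-\bx_j|=(\epsilon-\bx_j\mathbf m_j)/(1+\epsilon)$, and so
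\[
\mathbf Y_{jj}\le\frac{1+2\bx_j\mathbf m_j+\epsilon^2}{(1+\epsilon)^2}=1-\frac2{1+\epsilon}|\by_j-\bx_j|.
\]
Write the value of Eq.~\eqref{eq:sdp} at $(\mathbf m,\bZ)$, including the clean term, as $(\phi-\theta)/K_1$. These inequalities give
\[
\theta\ge\frac2{(1+\epsilon)(d+1)}\sum_{j=0}^d|\by_j-\bx_j|+\frac1M\sum_{\bc}\ip{\bc}{\by}^2.
\]
Reset $\by_j$ to $\bx_j$ for $j\le d$. This changes each $\ip{\bc}{\by}$ by at most $Kd\theta$. The numbers $(1+\by_j)/2$ now form an assignment in $[0,1]$ with inputs $a$ and average absolute residual at most $\sqrt\theta+Kd\theta$. By Step 2, $\theta\ge c/(dQ)^2$. Therefore $l^{\sdp}_{\bO_U}(\bx^a)\le\phi/K_1-c/(dQ)^2$.

Since $l_{\bO}\le h_{\bO}\le l^{\sdp}_{\bO}$, the class $\cH$ shatters $|H|^m\ge(Q/(2m))^m$ points with margin $c/(dQ)^2$.

\emph{Step 5: parameters.} The construction uses at most $K_2\,bm\,Q^m$ coordinates, for an absolute constant $K_2\ge1$. Let $b=\lceil\sqrt{\log p\,\log\log p}\,\rceil$, and let $m$ be the largest integer for which this number is at most $p$. For large $p$ we have $m\ge1$, $d\le\log_2p$ and $Q^m\ge p/(2K_2Q\log_2p)$. Also $m\le(\log_2p)/b$, so both $dQ$ and $(2m)^m$ are at most $e^{Kb}$. Thus at least $pe^{-Kb}$ points are shattered with margin $e^{-Kb}$. Lemma~\ref{lem:shatter} completes the proof.
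\end{proof}

\end{document}
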